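# The Value of Linear Quadratic Zero-sum Difference Games with Multiplicative Randomness: Exact Conditions and Unrestricted Saddle Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average-cost linear quadratic (LQ) zero-sum game between controllers and attackers over i.i.d. fading channels, where the attackers' channel has finite second moments. Cai and Cao state that its value exists exactly when a modified game algebraic Riccati equation (MGARE) has a solution satisfying a strict concavity constraint. We show that this condition is sufficient but not necessary. When the initial state lies in the range of the noise covariance, which is automatic for nondegenerate noise, we determine the upper and lower values for all positive definite weights. The resulting existence condition is equivalent to finiteness of a convex program. Under this condition we construct a saddle point among all Borel history-dependent policies, with no restriction on the growth of the state. Finally, for nondegenerate noise and attack weights interior to the feasible set, we bound what the attackers lose by not knowing the horizon $K$. With constant channels and Gaussian noise, this loss is bounded below an explicit spectral threshold and has exact order $\log K$ above it. In an example with Gaussian fading it grows polynomially.

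*Index terms:* wireless networked control, zero-sum game, fading channels, Riccati equation, uniform value, saddle-point policy.

## I. Introduction

When a plant is controlled over a shared wireless medium, an intruder can reach the actuators through the same medium as the controllers. The conflict is naturally described by an LQ zero-sum game whose input matrices are random because of fading. The value of the game is the long-run cost that each side can guarantee. A designer needs to know when it exists and which policies secure it.

Infinite-horizon LQ games are delicate even without randomness. Mageirou [3] and Jacobson [4] observed that the stationary Riccati feedback of the maximizer need not be optimal, because the minimizer may profit from destabilizing the loop; see also Başar and Bernhard [5]. The usual remedies are to admit only stabilizing policy pairs or to study limits of finite-horizon games. Stochastic results, including recent ones, rely on such limits or on stability requirements [6]–[9].

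For fading channels, Cai and Lau [2] treated the problem without attackers. The closest work to ours is that of Cai and Cao [1]. Their Theorem 1 asserts that the value exists if and only if the MGARE has a strictly concave solution. Its proof passes to the limit in finite-horizon values, and so interchanges that limit with the optimization over policies. Their Theorem 4 gives a verifiable condition that is only sufficient. Their Theorem 5 uses a limit of horizon-dependent policies, within a class of policy pairs that jointly obey a bound on state growth. We know of no later work that removes these restrictions.

Our contributions are as follows. The first three assume that the initial state lies in the range of the noise covariance.

- **Exact Existence Condition.** Theorem 1 computes both values of the infinite-horizon game, including when they differ. It covers games with a value that [1, Theorem 1] excludes.
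- **Verifiable Sufficient and Necessary Condition.** Theorem 2 identifies the upper value with a convex program. The attack weights for which the value exists therefore form a convex set.
- **Unrestricted Saddle Point.** Theorem 3 gives a Markov attack policy that is optimal against every control policy. Its gain steps down through the Riccati iterates as the state grows.
- **Price of an Unknown Horizon.** For nondegenerate noise and interior attack weights, Theorems 4 and 5 bound the attackers' regret under moment or Gaussian assumptions. In general the optimal attack policy cannot be stationary.

The horizon-free guarantee in Theorem 3 is the uniform value of stochastic game theory [10]. Convexification through inverse Riccati variables is standard in $H_\infty$ design [11], [12]. The regret lower bounds use a change of measure in the spirit of Lai and Robbins [13].

*Notation.* We write $\|x\|_P^2=x^TPx$. The pseudoinverse and spectral radius of $X$ are $X^+$ and $\rho(X)$. For $X\succeq0$ put
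$$\langle x\rangle_X=\sup_q\,(2q^Tx-q^TXq).$$
This equals $x^TX^+x$ on $\operatorname{ran}X$ and $+\infty$ elsewhere. For singular $X$, the expression $N^TX^{-1}N$ stands for the form $q\mapsto\langle Nq\rangle_X$. Positive constants $c,C$ may change from line to line.

## II. System Model

### A. Plant and Channel Model

Stack the controllers' actions in $u_k$ and the attackers' actions in $v_k$. The closed loop of [1] is
$$x_{k+1}=Ax_k+B_ku_k+D_kv_k+w_k, \tag{1}$$
with $x_0$ deterministic. Here $B_k$ and $D_k$ are the aggregated channels $\mathbf B^c(k)$ and $\mathbf B^a(k)$ of [1], and $w_k$ combines the plant and receiver noises.

**Assumption 1** (Randomness). The sequences $(B_k)$, $(D_k)$, $(w_k)$ are i.i.d. and mutually independent. Their generic elements $B,D,w$ satisfy $\mathbb E\|D\|^2<\infty$, $\mathbb Ew=0$ and $\mathbb E\|w\|^2<\infty$.

**Assumption 2** (Information). A control policy $\mu$ and an attack policy $\nu$ choose $u_k$ and $v_k$ as arbitrary Borel functions of $\mathcal I_k=(x_0,B_0,\dots,x_k,B_k)$.

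Both assumptions hold throughout. No moment of $B$ is needed, and statements about all $B$ refer to its support. We put $\Sigma=\mathbb Eww^T$, $\bar D=\mathbb ED$ and $\tilde D=D-\bar D$. A policy is *Markov* if it depends only on $(k,x_k,B_k)$, and *stationary* if it depends only on $(x_k,B_k)$.

### B. Zero-sum Game Formulation

Fix $Q,R^c,R^a\succ0$. Let $\chi(u,v)=\|u\|_{R^c}^2-\|v\|_{R^a}^2$ and
$$\mathcal C_K=\sum_{k<K}\big(\|x_{k+1}\|_Q^2+\chi(u_k,v_k)\big),\qquad J_K(\mu,\nu)=\frac1K\,\mathbb E\,\mathcal C_K. \tag{2}$$
We set $J_K=-\infty$ if the negative part of $\mathcal C_K$ is not integrable. Since $J_K$ need not converge, let $J(\mu,\nu)$ be any number between $\liminf J_K$ and $\limsup J_K$. No result depends on this choice.

**Definition 1** (Values). The upper and lower values are $\overline J=\inf_\mu\sup_\nu J$ and $\underline J=\sup_\nu\inf_\mu J$. The value $J^*$ exists if they are equal and finite.

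## III. Conditions for the Existence of Game Value

### A. A Regularized Riccati Recursion

Let $G=B(R^c)^{-1}B^T$. For $P\succ0$ define $P_B=(P^{-1}+G)^{-1}\preceq P$ and
$$\ell_P(x,B;u,v)=\chi(u,v)+\mathbb E_D\|Ax+Bu+Dv\|_P^2,$$
$$\Psi(P;B)=R^a-\mathbb E[\tilde D^TP\tilde D]-\bar D^TP_B\bar D .$$
Completing the square in $u$ gives
$$\min_u\ell_P=\|Ax\|^2_{P_B}+2v^T\bar D^TP_BAx-v^T\Psi(P;B)v. \tag{3}$$
Also $\Psi(P;B)\succeq\Psi(P;0)=R^a-\mathbb E[D^TPD]$.

When $\Psi(P;0)\succ0$, the MGARE map of [1] is given by $\|x\|^2_{f(P)}=\|x\|_Q^2+\mathbb E\max_v\min_u\ell_P$. The condition of [1, Theorem 1] reads
$$P=f(P)\quad\text{and}\quad\Psi(P;0)\succ0\qquad\text{for some }P\succ0. \tag{4}$$

We use two weaker concavity sets:
$$\overline{\mathcal R}=\{P\succ0:\Psi(P;0)\succeq0\}\ \subseteq\ \underline{\mathcal R}=\{P\succ0:\Psi(P;B)\succeq0\text{ for all }B\}.$$
Let $\epsilon_j=1/(j+2)$ and $P_0=Q/2$. As long as $P_j\in\underline{\mathcal R}$, define
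$$\begin{aligned}L_j(B)&=(\Psi(P_j;B)+\epsilon_jI)^{-1}\bar D^T(P_j)_BA,\\ P_{j+1}&=(1-\epsilon_j)Q+\mathbb E\big[A^T(P_j)_B(A+\bar DL_j(B))\big].\end{aligned} \tag{5}$$
The recursion *stops* at the first $P_j\notin\underline{\mathcal R}$. Each $L_j$ is bounded in $B$, so the expectation is finite.

By (3), the action $v=L_j(B)x$ attains $\varphi_j(x,B)=\max_v\min_u(\ell_{P_j}-\epsilon_j\|v\|^2)\ge0$, and
$$\|x\|^2_{P_{j+1}}=(1-\epsilon_j)\|x\|_Q^2+\mathbb E\varphi_j(x,B). \tag{6}$$
Thus $P_1\succeq P_0$, and by induction $P_j$ and $\varphi_j$ are nondecreasing. If the recursion never stops, put
$$V=\lim_j\operatorname{Tr}(P_j\Sigma)\in[0,\infty].$$

### B. General Sufficient and Necessary Condition

**Theorem 1** (Upper and Lower Values). *Suppose that $x_0\in\operatorname{ran}\Sigma$, or that $\sup_j\|x_0\|_{P_j}<\infty$.*

- *(a) If every $P_j$ lies in $\overline{\mathcal R}$, then $\underline J=\overline J=V$.*
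- *(b) If the recursion never stops but leaves $\overline{\mathcal R}$, then $\underline J=V$ and $\overline J=\infty$.*
- *(c) If the recursion stops, then $\underline J=\overline J=\infty$.*

*Hence the value exists if and only if case (a) holds with $V<\infty$, or equivalently if and only if $\overline J<\infty$.*

*Proof.* See Appendix B. ∎

**Remark 1** (Deep Fades). If $0$ is in the support of $B$, as with packet drops or Rayleigh fading, then $\overline{\mathcal R}=\underline{\mathcal R}$. Case (b) is then impossible.

### C. Verifiable Sufficient and Necessary Condition

Consider the following constraints on two matrices $X,Z\succeq0$ of the same size as $A$:
$$XQX+\mathbb E\big[XA^T(Z+G)^{-1}AX\big]\preceq X, \tag{7}$$
$$\mathbb E\big[\,[Z\ \ D]^TX^{-1}[Z\ \ D]\,\big]\preceq\operatorname{diag}(Z,R^a). \tag{8}$$

**Theorem 2** (Convex Characterization). *Let $x_0\in\operatorname{ran}\Sigma$. Then*
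$$\overline J=\inf\big\{\mathbb E\langle w\rangle_X:\ X,Z\succeq0\text{ satisfy (7) and (8)}\big\},$$
*and a finite infimum is attained. The value exists if and only if this infimum is finite. The program is jointly convex in $(X,Z,R^a)$. Consequently the set $\mathcal D$ of weights $R^a\succ0$ for which the value exists is convex, and $J^*$ is convex on $\mathcal D$.*

*Proof.* See Appendix B. ∎

For $\Sigma\succ0$ the objective is $\operatorname{Tr}(X^{-1}\Sigma)$, and the test is feasibility with $X\succ0$. Constraint (8) depends only on the first two moments of $D$. If $B$ has finite support, Schur complements therefore turn the program into a semidefinite program.

### D. Comparison with Existing Literature

**Corollary 1** (Relation to the MGARE).

- *(i) If (4) holds, then $P_j$ increases to the least solution $P^*$ of (4). The value exists and equals $\operatorname{Tr}(P^*\Sigma)$ for every $x_0$ and $\Sigma$.*
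- *(ii) If $\Sigma\succ0$, then (4) holds at every interior point of $\mathcal D$.*

*Proof.* (i) Let $P$ satisfy (4). By (6) and induction, $P_j\preceq P$, so $\Psi(P_j;B)\succeq\Psi(P_j;0)\succeq\Psi(P;0)\succ0$. Dominated convergence in (5) shows that the limit satisfies (4). Now apply Theorem 1(a).

(ii) Take $\epsilon>0$ with $R^a-\epsilon I\in\mathcal D$. By Theorem 1, the iterates for this weight are bounded and satisfy its concavity constraint. They dominate $P_j$ by (6). Hence $P_j$ is bounded and $\Psi(P_j;0)\succeq\epsilon I$, and we pass to the limit as in (i). ∎

Theorem 1 thus contains the sufficiency statement of [1, Theorem 1]. For nondegenerate noise, the necessity statement can fail only on the boundary of $\mathcal D$.

## IV. Examples and Tightness Analysis

**Example 1** (Three Regimes). Let $A=B=D=\Sigma=1$, $Q=2$, $R^c=21$ and $R^a=\gamma$. Since $P_B<21$, the recursion never stops when $\gamma>21$. It then increases to the unique positive root of $P=2+(1/P+1/21-1/\gamma)^{-1}$, namely
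$$P(\gamma)=1+\sqrt{1+42\gamma/(\gamma-21)}.$$
We have $P(\gamma)\le\gamma$ exactly when $\gamma\ge23$, and $P(\gamma)\to\infty$ as $\gamma\downarrow21$. Theorem 1 and monotonicity in $\gamma$ give:

| Attack weight | $\underline J$ | $\overline J$ |
|---|---|---|
| $\gamma\le21$ | $\infty$ | $\infty$ |
| $21<\gamma<23$ | $P(\gamma)$ | $\infty$ |
| $\gamma\ge23$ | $P(\gamma)$ | $P(\gamma)$ |

At $\gamma=23$ the value is $23$ and $\Psi(23;0)=0$. So the value exists although (4) fails.

**Example 2** (Degenerate Noise). Add to Example 1 a decoupled coordinate with $x'_{k+1}=2x'_k$, $x'_0=0$ and unit weight. The values do not change. The iterates $P_j$ are now unbounded, so (4) fails for every $\gamma\ge23$.

**Example 3** (The Spectral Test). Theorem 4 of [1] requires $\rho(\mathbb E[\Pi A\otimes\Pi A])<1$, where $\Pi$ projects orthogonally onto $(\operatorname{ran}B)^\perp$. Take $A=\left(\begin{smallmatrix}2&1\\0&0\end{smallmatrix}\right)$, $B=(0,1)^T$, $\Sigma=I$ and any constant $D$. This spectral radius is $4$. Yet $u=-(4,2)x$ makes the loop nilpotent, so $\overline J<\infty$ and the value exists for all large $R^a$.

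Some hypothesis on $x_0$ is needed in Theorem 1. If $A=1$ and $B=D=w=0$, the value is $Qx_0^2$, whereas $V=0$.

## V. Achievable Schemes

### A. A Saddle Point Among All Policies

For $Z\succeq0$ consider the stationary control policy
$$u=-(R^c)^{-1}B^T(Z+G)^+Ax. \tag{9}$$
For the attackers, fix an integer $m\ge1$, a radius $r\ge1$ and a ratio $\Lambda>1$. Let
$$j(x)=\max\{j\in\{1,\dots,m\}:\|x\|\le r\Lambda^{m-j}\}, \tag{10}$$
with $j(x)=0$ if the set is empty. The *ladder rule* plays $v=L_{j(x)-1}(B)x$ when $j(x)\ge1$, and $v=0$ otherwise. As the state grows, the attackers plan for ever shorter horizons and finally stop spending energy. This removes the controllers' gain from destabilizing the plant.

**Theorem 3** (Unrestricted Saddle Point). *Assume the hypothesis of Theorem 1, and suppose that the value exists. There are a policy $\mu^*$ of the form (9) and a Markov policy $\nu^*$, which uses ladder rules on successive deterministic epochs, such that*
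$$\sup_\nu J_K(\mu^*,\nu)\le J^*+C/K,\qquad\inf_\mu J_K(\mu,\nu^*)\ge J^*-o(1).$$
*In particular, $J(\mu^*,\nu)\le J^*\le J(\mu,\nu^*)$ for all policies $\mu,\nu$.*

*Proof.* See Appendix B. ∎

By Corollary 1, this applies under (4) for every $x_0$ and $\Sigma$.

### B. The Price of an Unknown Horizon

The policy $\mu^*$ concedes only a bounded total amount. The corresponding quantity for the attackers is the regret
$$\operatorname{Reg}_K(\nu)=\max_{1\le k\le K}\ \sup_\mu\ k\big(J^*-J_k(\mu,\nu)\big).$$

**Assumption 3** (Regularity). $\Sigma\succ0$ and $R^a$ is an interior point of $\mathcal D$.

Under this assumption write $P=P^*$. Let $(F(B)x,L(B)x)$ be the saddle point of $\ell_P$, and let $\varphi(x,B)$ be its saddle value. For $u=Fx+d$ and $v=Lx+e$,
$$\ell_P=\varphi+\|d\|^2_{\Phi_1}+2d^T\Phi_2e-\|e\|^2_{\Phi_3},\qquad\|x\|_Q^2+\mathbb E\varphi=\|x\|_P^2, \tag{11}$$
where $\Phi_1=R^c+B^TPB$, $\Phi_2=B^TP\bar D$ and $\Phi_3=\Psi(P;0)\succ0$. Put $\Xi=A+BF+DL$. The quantities $L$, $\varphi(x,B)/\|x\|^2$ and $\mathbb E[\Xi\mid B]=P^{-1}P_B(A+\bar DL)$ are bounded in $B$.

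**Lemma 1** (Stability). *Under Assumption 3, there are a norm $U$ and $\lambda<1$ such that*
$$\mathbb E\,U(\Xi x)^p\le\lambda^pU(x)^p\quad\text{for all }x \tag{12}$$
*with $p=2$. If $D$ has a finite moment of order greater than two, the same is true for all $p>2$ close enough to $2$.*

*Proof.* See Appendix C. ∎

**Theorem 4** (Achievable Regret). *Let Assumption 3 hold.*

- *(i) If (12) holds for some $p>2$ and $\mathbb E\|w\|^p<\infty$, some Markov attack policy has regret $O(K^{2/p})$.*
- *(ii) If $B,D$ are constant and $w$ is Gaussian, some Markov attack policy has regret $O(\log K)$.*

*Proof.* See Appendix D. ∎

For constant channels define
$$\varrho=\rho\Big((P-Q)\sum_{i\ge0}\Xi^iB\Phi_1^{-1}B^T(\Xi^i)^T\Big).$$

**Theorem 5** (Unavoidable Regret).

- *(i) Let Assumption 3 hold, with $B,D$ constant and $w$ Gaussian. If $\varrho<1$, the policy $v=Lx$ has bounded regret. If $\varrho>1$, every attack policy has $\operatorname{Reg}_K\ge c\log K$ for all large $K$, and no stationary attack policy has regret $o(K)$.*
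- *(ii) Let $A=B=1$, $Q=2$, $R^c=21$, $R^a=42$, $D\sim N(1,1)$, $w\sim N(0,1)$ and $x_0=0$. Then Assumption 3 holds, and there is $\alpha>0$ such that every attack policy has $\operatorname{Reg}_K\ge K^\alpha$ for all large $K$.*

*Proof.* See Appendix E. ∎

**Example 4** (No Stationary Saddle Point). In Example 1 take $\gamma=28$ and Gaussian noise. Then $P=14$, $F=-4/7$, $L=3/7$ and $\varrho=84/65>1$, so the optimal regret has order $\log K$.

Appendix E shows that a stationary attack policy guaranteeing $J^*$ must equal $3x/7$ almost everywhere. Against $u\equiv0$, such a policy gives $x_{k+1}=\frac{10}7x_k+w_k$ for $k\ge1$. The expected stage cost is then $2-\frac{52}{49}\mathbb Ex_k^2\to-\infty$. Hence no saddle point of this game has a stationary attack policy.

## VI. Conclusion

For initial states in the range of the noise covariance, one monotone recursion determines both values, and a convex program decides whether the value exists. Whenever it exists, there is a saddle point among all policies. Three questions remain open: initial states outside the hypothesis of Theorem 1, the exact regret at $\varrho=1$, and the optimal regret exponent under fading.

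## Appendix

### A. Auxiliary Results

We use three facts about $\langle\cdot\rangle_X$.

- (F1) It is jointly convex in $(x,X)$, and $X_j\downarrow X$ implies $\langle x\rangle_{X_j}\uparrow\langle x\rangle_X$.
- (F2) If $\xi$ is centered and square integrable, then $\mathbb E\langle z+\xi\rangle_X=\langle z\rangle_X+\mathbb E\langle\xi\rangle_X$.
- (F3) The minimum of $\|u\|^2_{R^c}+\langle y+Bu\rangle_X$ is $\langle y\rangle_{X+G}$, attained at $u=-(R^c)^{-1}B^T(X+G)^+y$.

Fact (F1) follows from the definition as a supremum. Fact (F2) is clear for $X\succ0$ and extends by (F1). In (F3), the lower bound follows from $\|u\|^2_{R^c}+2q^TBu\ge-q^TGq$. If that bound is finite, put $q=(X+G)^+y$. The stated $u$ then gives $y+Bu=Xq$ and equality.

**Lemma 2** (Verification for the Controllers). *Fix two policies and $g\in\mathbb R$. Let $\pi(x)$ and $\varphi(x,B)$ be Borel with values in $[0,\infty]$, with $\pi(x_0)<\infty$ and $\|x\|_Q^2+\mathbb E\varphi(x,B)\le\pi(x)$. Let $s_k$ be real and $\mathcal I_k$-measurable, with integrable negative part. Suppose that*
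$$\chi(u_k,v_k)+s_k+\mathbb E[\pi(x_{k+1})\mid\mathcal I_k]\le\varphi(x_k,B_k)+g.$$
*Then either $J_K=-\infty$ or*
$$KJ_K+\mathbb E\big[\pi(x_K)-\|x_K\|_Q^2\big]+\sum_{k<K}\mathbb Es_k\le Kg+\pi(x_0).$$

*Proof.* Let $Y_k=\mathcal C_k+\sum_{i<k}s_i+\pi(x_k)-\|x_k\|_Q^2-kg$. Integrating $Y_{k+1}$ over $(D_k,w_k)$ and then over $B_k$ gives at most $Y_k$. So if $Y_{k+1}^-$ is integrable, Fubini's theorem shows that $Y_k^-$ is integrable and $\mathbb EY_{k+1}\le\mathbb EY_k$. If $J_K>-\infty$, then $Y_K^-$ is integrable. Backward induction gives $\mathbb EY_K\le Y_0\le\pi(x_0)$. ∎

Write $x^+=Ax+Bu+Dv+w$. A *certificate of level $g$ and size $M$* consists of a bounded Borel rule $v=\nu(x,B,u)$ and a Borel function $h$ such that $0\le h-\frac12\|\cdot\|_Q^2\le M$ and
$$\|x\|_Q^2+\mathbb E[\chi(u,v)+h(x^+)]\ge h(x)+g \tag{13}$$
for every $x$ and every Borel choice $u=u(B)$. A rule that ignores $u$ is an attack policy. Any other rule becomes one once $\mu$ is fixed.

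**Lemma 3** (Verification for the Attackers). *Use certificates of levels $g_n$ and sizes $M_n$ on consecutive deterministic epochs. Let $K_n$ be the number of slots of epoch $n$ before time $K$. Then, for every $\mu$,*
$$KJ_K\ge\sum_{n:K_n>0}(K_ng_n-M_n)-\tfrac12\|x_0\|_Q^2.$$

*Proof.* With $\tilde h=h-\frac12\|\cdot\|_Q^2$, inequality (13) gives
$$\mathbb E\big[\tfrac12\|x_k\|_Q^2+\tfrac12\|x_{k+1}\|_Q^2+\chi(u_k,v_k)\big]\ge g+\mathbb E\tilde h(x_k)-\mathbb E\tilde h(x_{k+1}).$$
The integrand on the left is bounded below, and $0\le\tilde h\le M$. Sum over each epoch. ∎

The next lemma is the main step. It converts finitely many one-step inequalities into a stationary guarantee.

**Lemma 4** (Ladder). *Let $Q/2=H_0\preceq\dots\preceq H_m$ and $0<\delta\le\lambda_{\min}(Q)/2$. For $1\le j\le m$, let $g_j\ge0$, and let $\nu_j(x,B,u)$ and $\phi_j(x,B)\ge0$ be Borel. Suppose that, for all $x,B,u$,*
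$$\|\nu_j\|\le c_0(1+\|x\|),\qquad\phi_j(x,B)\le\ell_{H_{j-1}}(x,B;u,\nu_j),$$
$$\|x\|_Q^2+\mathbb E\phi_j+\operatorname{Tr}(H_{j-1}\Sigma)\ge\|x\|^2_{H_j}+\delta\|x\|^2+g_j. \tag{14}$$
*Put $\nu_0=0$ and $g_0=0$. For each $\theta\in(0,\delta/2]$ there is $\Lambda>1$ with the following property. For all $r\ge1$, with $j(x)$ as in (10), the rule $v=\nu_{j(x)}$ and the function $h(x)=\|x\|^2_{H_{j(x)}}$ satisfy*
$$\|x\|_Q^2+\mathbb E[\chi(u,v)+h(x^+)]\ge h(x)+\tfrac\delta2\|x\|^2+g_{j(x)}-\theta. \tag{15}$$
*If $\delta r^2\ge2g_m$, they form a certificate of level $g_m-\theta$ and size $\|H_m\|\Lambda^{2m}r^2$.*

*Proof.* If $j(x)=0$, then $v=0$ and (15) is immediate.

Otherwise put $j=j(x)$, $H=H_{j-1}$ and $s=1+\|x\|$. Since $\Lambda s/2\le r\Lambda^{m-j+1}$, we have
$$h(y)\ge\|y\|_H^2\quad\text{whenever }\|y\|\le\Lambda s/2.$$
Fix $B$ and $u$. Write $x^+=z+\xi$, where $z=Ax+Bu+\bar Dv$ and $\xi=\tilde Dv+w$. Then $\|\xi\|\le s\zeta$, where $\zeta=c_0\|\tilde D\|+\|w\|$ is square integrable. We claim that, for $\Lambda$ large independently of $x,B,u,r$,
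$$\chi(u,v)+\mathbb E_{D,w}h(x^+)\ge\phi_j+\operatorname{Tr}(H\Sigma)-\theta(1+\|x\|^2). \tag{16}$$

Suppose first that $\|z\|>\Lambda s/4$. Because $h\ge\frac12\|\cdot\|_Q^2$, the left side of (16) is at least
$$\big(\lambda_{\min}(Q)\Lambda^2/32-\|R^a\|c_0^2\big)s^2.$$
Taking $u=0$ in the bound on $\phi_j$ shows that the right side is at most $Cs^2$. So (16) holds for large $\Lambda$.

Suppose next that $\|z\|\le\Lambda s/4$. Then $\|x^+\|>\Lambda s/2$ forces $\zeta>\Lambda/4$ and $\|x^+\|\le2s\zeta$. Hence
$$\mathbb E_{D,w}h(x^+)\ge\mathbb E_{D,w}\|x^+\|_H^2-4\|H\|s^2\,\mathbb E[\zeta^2;\zeta>\Lambda/4].$$
For large $\Lambda$ the last term is at most $\theta s^2/2\le\theta(1+\|x\|^2)$. Since $\chi+\mathbb E_{D,w}\|x^+\|_H^2=\ell_H+\operatorname{Tr}(H\Sigma)$, inequality (16) follows.

Averaging (16) over $B$ and using (14) gives (15). If $j(x)<m$, then $\|x\|>r$, which gives the stated level. Finally, $j(x)=0$ outside the ball of radius $r\Lambda^m$. This gives the size and the boundedness of the rule. ∎

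### B. Proofs of Theorems 1, 2 and 3

*Step 1: $\underline J\ge V$ if the recursion never stops.* By (6), the *standard rungs*
$$H_j=P_j,\quad\nu_j=L_{j-1}(B)x,\quad\phi_j=\varphi_{j-1},\quad g_j=\operatorname{Tr}(P_{j-1}\Sigma)$$
satisfy Lemma 4 with $\delta=\epsilon_m\lambda_{\min}(Q)$. The resulting rule is the ladder rule. Lemma 3 with one epoch gives $\underline J\ge\operatorname{Tr}(P_{m-1}\Sigma)-\theta$. Let $\theta\downarrow0$ and $m\to\infty$.

*Step 2: $\underline J=\infty$ if the recursion stops.* Suppose it stops at $P_{m-1}$. By continuity in $B$, there is $v_0$ such that
$$\mathcal E=\{B:v_0^T\Psi(P_{m-1};B)v_0<-1\}$$
has positive probability. Keep the standard rungs for $j<m$. For $t>0$ put
$$H_m=P_{m-1},\qquad\nu_m=\pm t(1+\|x\|)v_0\mathbf 1_{\mathcal E},\qquad\phi_m=t^2(1+\|x\|)^2\mathbf 1_{\mathcal E}.$$
Choose the sign, as a function of $(x,B)$, to make the linear term in (3) nonnegative. Then $\phi_m\le\ell_{P_{m-1}}$ for all $u$. For large $t$, inequality (14) holds with $g_m=t^2\Pr(\mathcal E)$. Lemmas 4 and 3 with $t\to\infty$ give $\underline J=\infty$. This proves (c).

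*Step 3: $\overline J=\infty$ if some $P_{m-1}\notin\overline{\mathcal R}$.* Put $H=P_{m-1}$ and choose $v_0$ with $v_0^T\Psi(H;0)v_0=-1$. We have
$$\ell_H\ge2v^T\bar D^TH(Ax+Bu)-v^T\Psi(H;0)v.$$
Repeat Step 2 without the indicator, choosing the sign to make this linear term nonnegative. The rule now depends on $u$. For each fixed $\mu$ it yields attack policies with $J\ge t^2-\theta$ for all large $t$. Hence $\overline J=\infty$.

*Step 4: $\underline J\le V$ if the recursion never stops.* We may assume $V<\infty$. Let
$$X^*=\lim_jP_j^{-1},\qquad\pi=\langle\cdot\rangle_{X^*},\qquad\varphi=\lim_j\varphi_j.$$
By (F1), (6) and monotone convergence, $\pi=\|\cdot\|_Q^2+\mathbb E\varphi$ and $\mathbb E\pi(w)=V$. Either hypothesis on $x_0$ gives $\pi(x_0)<\infty$, because $x_0\in\operatorname{ran}\Sigma$ implies $x_0x_0^T\preceq C\Sigma$.

Passing to the limit in $\min_u\ell_{P_j}-\epsilon_j\|v\|^2\le\varphi_j$ gives, for every $v$,
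$$\langle Ax+\bar Dv\rangle_{X^*+G}+\mathbb E\pi(\tilde Dv)-\|v\|^2_{R^a}\le\varphi(x,B).$$
Given $\nu$, the controllers can compute $v_k$ and play
$$u_k=-(R^c)^{-1}B_k^T(X^*+G_k)^+(Ax_k+\bar Dv_k).$$
By (F2) and (F3), Lemma 2 applies with $g=V$ and $s_k=0$. Thus $\underline J\le V$, which completes (b).

*Step 5: feasible pairs bound $\overline J$.* Substituting $x=Xq$ and $y=Zq$ shows that (7) and (8) are equivalent to
$$\|x\|_Q^2+\mathbb E\langle Ax\rangle_{Z+G}\le\langle x\rangle_X,\qquad\mathbb E\langle y+Dv\rangle_X\le\langle y\rangle_Z+\|v\|^2_{R^a} \tag{17}$$
for all $x,y,v$. By (F2) and (F3), policy (9) satisfies Lemma 2 against every $\nu$, with $\pi=\langle\cdot\rangle_X$, $\varphi=\langle Ax\rangle_{Z+G}$ and $s_k=0$. Therefore, under this policy,
$$\sup_\nu J_K\le\mathbb E\langle w\rangle_X+\langle x_0\rangle_X/K \tag{18}$$
whenever the right side is finite.

*Step 6: a feasible pair in case (a).* Define $T_j$ by
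$$\|y\|^2_{T_j}=\max_v\big(\mathbb E\|y+Dv\|^2_{P_j}-\|v\|^2_{R^a}-\epsilon_j\|v\|^2\big).$$
The maximand is strictly concave, and $T_j\succ0$ is nondecreasing. Put $Z^*=\lim_jT_j^{-1}$.

The quadratic $\ell_{P_j}-\epsilon_j\|v\|^2$ is strictly convex in $u$ and strictly concave in $v$. Its minimum and maximum therefore commute, and (F3) gives $\varphi_j=\langle Ax\rangle_{T_j^{-1}+G}$. Monotone limits in (6) and in the definition of $T_j$ show that $(X^*,Z^*)$ satisfies (17), with objective $V$. Now (18) gives $\overline J\le V$. Together with Step 1, this completes Theorem 1.

*Step 7: Theorem 2.* A finite objective implies $\operatorname{ran}\Sigma\subseteq\operatorname{ran}X$, so $\langle x_0\rangle_X<\infty$. By (18), $\overline J$ is at most the infimum. If $\overline J<\infty$, then case (a) holds, and $(X^*,Z^*)$ attains $\overline J$.

The objective is convex by (F1). So are the constraints, which read
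$$\|Xq\|_Q^2+\mathbb E\langle AXq\rangle_{Z+G}\le q^TXq,\qquad\mathbb E\langle Zq+Dv\rangle_X\le q^TZq+v^TR^av$$
for all $q,v$. Partial minimization preserves convexity.

*Step 8: Theorem 3.* Let $\mu^*$ be (9) with $Z=Z^*$, and apply (18). Step 1 supplies ladder certificates with levels $g_n\to J^*$ and finite sizes $M_n$. Use the $n$th on an epoch of length $\lceil nM_{n+1}\rceil+1$. The sizes of the epochs begun before time $K$ sum to at most
$$M_1+\sum_nK_n/n=o(K).$$
Also $\sum_nK_ng_n/K\to J^*$. Lemma 3 gives the required bound uniformly in $\mu$. ∎

### C. Proof of Lemma 1

For small $\epsilon>0$, let $P+\Delta$ be the least solution of (4) for the weight $R^a-\epsilon I$. Then $\Delta\succeq0$ by (6). Convexity of the value gives $\operatorname{Tr}(\Delta\Sigma)=O(\epsilon)$, so $\Delta\preceq C\epsilon P$.

Let $u'$ be the one-step saddle control for the perturbed weight, and put $b=B(u'-Fx)$. Playing $u'$ against $v=Lx$ and using (11) gives
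$$\|x\|_\Delta^2\ge\mathbb E\big[\|b\|_P^2+\|\Xi x+b\|_\Delta^2+\epsilon\|Lx\|^2\big]\ge\frac{\mathbb E\|\Xi x\|_\Delta^2}{1+C\epsilon}+\epsilon\,\mathbb E\|Lx\|^2.$$
The second inequality uses $\|b\|_P^2\ge\|b\|^2_\Delta/(C\epsilon)$. A limit point $Y\succeq0$ of $\Delta/\epsilon$ as $\epsilon\downarrow0$ therefore satisfies
$$Y\succeq\mathbb E[\Xi^TY\Xi+L^TL].$$
Also, (11) gives $P\succeq Q+\mathbb E[\Xi^TP\Xi-L^TR^aL]$. Hence $H=P+\|R^a\|Y$ satisfies $H\succeq Q+\mathbb E[\Xi^TH\Xi]$, and we may take $U=\|\cdot\|_H$.

Under the higher moment assumption, $\mathbb EU(\Xi x)^p$ is jointly continuous in $p$ near $2$ and $x$ on the unit sphere of $U$. This proves the last claim. ∎

### D. Proof of Theorem 4

Scale $U$ so that $U\ge\|\cdot\|$. Let $p\ge p_0>2$ and $\omega_p=(\mathbb EU(w)^p)^{1/p}$. We construct, for every $r\ge r_0$, a certificate of size $Cr^2$ and level
$$J^*-Cr^2(C_1\omega_p/r)^p. \tag{19}$$
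The constants may depend on $U,\lambda,p_0$, but not on $p$ or $r$.

*Construction.* Choose $\kappa>0$, $\eta>0$ and $m\ge1$, in this order, so that
$$\lambda_1:=(1+\kappa)\lambda<1,\qquad\eta(1+1/\kappa)^2U^2\le\|\cdot\|_P^2,\qquad\|\cdot\|^2_{P-P_m}\le\eta U^2.$$
Apply Lemma 4 to the $m$ standard rungs, with $\theta=\delta/2$ and inner radius $\Gamma r$, where $\Gamma$ is a large constant. Call the resulting function $h^0$. Put
$$h^1(x)=\|x\|_P^2-\eta r^2(U(x)/r)^p,\qquad h=\max(h^0,h^1),\qquad\mathcal K=\{U<r,\ h^1\ge h^0\}.$$
Play $v=Lx$ on $\mathcal K$ and the ladder rule elsewhere.

If $r\le U(x)\le\Gamma r$, then $h^1\le\|x\|_P^2-\eta U^2\le\|x\|^2_{P_m}=h^0$. If $U(x)>\Gamma r$, then $h^1\le\|x\|_P^2-\eta\Gamma^{p_0-2}U^2\le0$. So $h=h^0$ outside $\mathcal K$, and the size is at most $Cr^2$.

*States outside $\mathcal K$.* By (6), $P-P_m\succeq\epsilon_{m-1}Q$. Hence $\mathcal K$ contains a ball of radius $cr$ about the origin. For $x\notin\mathcal K$ and $r\ge r_0$, inequality (15) and $h\ge h^0$ give (13) with $g=J^*$.

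*States in $\mathcal K$.* Fix $B$ and $u$. Put $b=B(u-Fx)$ and $y=\Xi x+w$, so that $x^+=y+b$. We claim that
$$\chi(u,v)+\mathbb E_{D,w}h(x^+)\ge\varphi+J^*-\eta r^{2-p}(1+\kappa)^p\,\mathbb E_{D,w}U(y)^p. \tag{20}$$

Suppose that $(1+1/\kappa)U(b)>\Gamma r$. The conditional mean of $x^+$ then has norm at least $(c\Gamma-C)r$, while $\|v\|^2$ and $\varphi$ are at most $Cr^2$. Since $h\ge\frac12\|\cdot\|_Q^2$, inequality (20) holds for large $\Gamma$.

Otherwise consider two events.

- If $U(b)\le\kappa U(y)$, then $h(x^+)\ge h^1(x^+)\ge\|x^+\|_P^2-\eta r^{2-p}(1+\kappa)^pU(y)^p$.
- If $U(b)>\kappa U(y)$, then $U(x^+)\le(1+1/\kappa)U(b)\le\Gamma r$. Hence $h(x^+)\ge\|x^+\|^2_{P_m}\ge\|x^+\|_P^2-\|b\|_P^2$.

By (11), $\chi+\mathbb E_{D,w}\|x^+\|_P^2\ge\varphi+\|b\|_P^2+J^*$. This proves (20).

Put $C_1=(1+\kappa)/(1-\lambda_1)$. Minkowski's inequality, (12) and convexity give
$$(1+\kappa)^p\,\mathbb EU(y)^p\le\big(\lambda_1U(x)+(1-\lambda_1)C_1\omega_p\big)^p\le U(x)^p+(C_1\omega_p)^p.$$
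Averaging (20) over $B$ now yields (13) with level (19).

*Choice of epochs.* For (i), give epoch $n$ length $2^n$ and radius $r=r_02^{n/p}$. By Lemma 3 it contributes $O(2^{2n/p})$ to the regret. The total is $O(K^{2/p})$.

For (ii), $\Xi$ is constant, so Lemma 1 gives (12) for all $p$ with the same $U$ and $\lambda$. Also $\omega_p\le C\sqrt p$. For $n\ge2$, give epoch $n$ the exponent $p=2^n$, length $\lceil\exp p\rceil$ and radius $r=\max(r_0,3C_1\omega_p)$. It contributes $O(2^n)$. The total is $O(\log K)$. ∎

### E. Proof of Theorem 5

Fix $\nu$, and put $R_K=\max(1,\operatorname{Reg}_K+\|x_0\|_P^2)$, which we may assume finite. Write $d_k=u_k-Fx_k$, $e_k=v_k-Lx_k$ and
$$s_k=\|e_k\|^2_{\Phi_3}-\|d_k\|^2_{\Phi_1}-2d_k^T\Phi_2e_k.$$
In both parts $B$ is constant, so $s_k\ge-C\|d_k\|^2$. For every control policy with square integrable $d_k$, Lemma 2 and (11) give
$$\mathbb E\|x_k\|^2_{P-Q}+\sum_{i<k}\mathbb Es_i\le R_K\qquad(k\le K). \tag{21}$$
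Apply this to the reference policy $u=Fx$. For any $N\le K$, one of the $\lfloor K/N\rfloor$ disjoint windows of length $N$, say $[t,t+N)$, satisfies
$$\sum_{k=t}^{t+N-1}\mathbb E\|e_k\|^2\le CR_KN/K. \tag{22}$$
The controllers will deviate only in this window. Tildes refer to the deviating policy, and $\mathcal L$ is the density of the resulting state path with respect to the reference law.

*Part (i), $\varrho>1$.* The number $\varrho$ is the supremum of $\|\hat x\|^2_{P-Q}$ over all $N$ and all
$$\hat x=\sum_{i<N}\Xi^{N-1-i}B\hat d_i\qquad\text{with}\quad\sum_{i<N}\|\hat d_i\|^2_{\Phi_1}=1. \tag{23}$$
Fix such data with $\|\hat x\|^2_{P-Q}=\varrho_1>1$. We may assume $R_K\le\log K$.

Play $d_{t+i}=\sigma\hat d_i$. This shifts each Gaussian transition by $\sigma B\hat d_i$, so
$$\mathbb E\mathcal L^2=\exp\Big(\sigma^2\sum_i\|B\hat d_i\|^2_{\Sigma^{-1}}\Big).$$
Choose $\sigma^2=c\log K$ to make this equal to $\sqrt K$. By (22) and the Cauchy–Schwarz inequality, $\tilde{\mathbb E}\|e_k\|\le1$ throughout the window for large $K$. Consequently
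$$\tilde{\mathbb E}x_{t+N}=\Xi^N\mathbb Ex_t+\sigma\hat x+O(1).$$
Choose the sign of $\sigma$ so that the first two terms have nonnegative $(P-Q)$-inner product. Jensen's inequality and (21) give
$$R_K\ge(|\sigma|\sqrt{\varrho_1}-C)^2-\sigma^2-C|\sigma|\ge c'\log K.$$

*Stationary policies.* Let $\nu$ be stationary, with $e(x)=\nu(x)-Lx$. Suppose that $\limsup J_K\ge J^*$ against $u=Fx$. By Lemma 2, $\sum_{k<K}\mathbb E\|e_k\|^2=o(K)$ along a subsequence.

Since $\Xi$ is stable, the conditional means $z_k=x_{k+1}-w_k$ satisfy $\sum_{k<K}\mathbb E\|z_k\|^2=O(K)$ along that subsequence. Hence $\sum_{k<K-1}\Pr(\|z_k\|\le C)\ge K/2$ for a suitable $C$. When $\|z_k\|\le C$, the conditional density of $x_{k+1}$ dominates a fixed positive function $\psi$. Thus
$$\frac K2\int\|e(x)\|^2\psi(x)\,dx=o(K),$$
and $e=0$ almost everywhere.

It follows that $e_k=0$ almost surely for $k\ge1$, under every control policy. If $\varrho>1$, the deviation above with $t=1$ and $|\sigma|\to\infty$ gives infinite regret. So no stationary policy has regret $o(K)$.

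*Part (i), $\varrho<1$.* Let $v=Lx$. Summing (11) gives the pathwise identity
$$\mathcal C_K=\|x_0\|^2_{P-Q}-\|x_K\|^2_{P-Q}+\sum_{k<K}\big(\|d_k\|^2_{\Phi_1}+2z_k^TPw_k+\|w_k\|_P^2\big).$$
Let $x^0_k$ be the trajectory with $d\equiv0$ and the same noise, and fix $\varrho'\in(\varrho,1)$. By (23),
$$\|x_K\|^2_{P-Q}\le\varrho'\sum_{k<K}\|d_k\|^2_{\Phi_1}+C\|x_K^0\|^2.$$
If the $d_k$ are square integrable, the cross terms have mean zero, and $KJ_K\ge KJ^*-C\sup_k\mathbb E\|x_k^0\|^2$. Otherwise Young's inequality absorbs the cross terms, which are affine in $d$, and gives $J_K=+\infty$. The regret is therefore bounded.

*Part (ii).* The MGARE reads
$$\frac2{P(P-2)}+\frac1{R^a-P}=\frac1{21}.$$
At $R^a=42$, the left side is convex on $(2,42)$ and has negative derivative at the root $P=14$. This root is therefore the least one, and it persists under small changes of $R^a$. We find $F=-4/7$, $L=3/7$, $\Phi_1=35$ and $\Phi_2=\Phi_3=14$. So Assumption 3 holds.

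Fix a small $\eta\in(0,1)$ and then a small $\beta>0$. Put $N=\lfloor\beta\log K\rfloor$. We may assume $R_K\le K^\beta$. By (21), the event $\mathcal A=\{x_t^2\le R_K\}$ has probability at least $11/12$. Let $\tau$ be the first slot of the window with $|e_k|>\eta$, and let $\tau=t+N$ if there is none.

The deviating policy plays $u_k=0$ on $\mathcal A\cap\{t\le k<\tau\}$, and $u_k=Fx_k$ otherwise. This is a policy because $\nu$ is fixed. While it deviates, $d_k=\frac43(v_k-e_k)$, so $d_k^2\le4(1+v_k^2)$. Each transition is Gaussian with variance $1+v_k^2$, and hence $\mathbb E\mathcal L^2\le\exp(4N)$. By (22), for large $K$,
$$\widetilde{\Pr}(\tau<t+N)\le\exp(2N)\,(CR_KN/K)^{1/2}\le K^{-1/4}.$$

Let $a_k=\tilde{\mathbb E}[x_k^2;\mathcal A,\tau\ge k]$. While the policy deviates, for small $\eta$,
$$\tilde{\mathbb E}[x_{k+1}^2\mid\mathcal I_k]=\tfrac{109}{49}x_k^2+\tfrac{26}7x_ke_k+2e_k^2+1\ge2.2\,x_k^2+\tfrac12.$$
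In the same slots $\tilde{\mathbb E}[x_{k+1}^4\mid\mathcal I_k]\le C(1+x_k^4)$, so $\tilde{\mathbb E}[x_k^4;\mathcal A,\tau\ge k]\le C^NR_K^2$. For small $\beta$, the Cauchy–Schwarz inequality gives
$$\tilde{\mathbb E}[x_k^2;\mathcal A,\tau=k]\le C^{N/2}R_KK^{-1/8}=o(1)$$
uniformly in the window. Therefore $a_{k+1}\ge2.2\,a_k+\frac14$ for large $K$. It follows that
$$a_{t+N}\ge\tfrac14\,2.2^{N-1},\qquad1.2\sum_{k=t}^{t+N-1}a_k\le a_{t+N}.$$

Finally, $-s_k\le\frac{80}7x_k^2+16\eta|x_k|\le12x_k^2+1$ during the deviation, and $s_k\ge0$ otherwise. Since $P-Q=12$, inequality (21) gives
$$R_K\ge12a_{t+N}-10a_{t+N}-N\ge\tfrac12\,2.2^{N-1}-N.$$
Any $\alpha\in(0,\beta\log2.2)$ works. ∎
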